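\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lhat}{\widehat{\Lambda}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Hil}{\mathsf{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\nmon}{n^*_{\mathrm{mon}}}

\title{Search then Test:\\Risk Control Without Paying for the Size of the Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a calibration procedure that keeps the finite-sample guarantee of Learn then Test (LTT) and adds a first-order optimal guarantee of power.
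The user has $N$ candidate parameters, partially ordered by preference, and the order has width $m$; for a one-dimensional grid, $m=1$.
Whenever a candidate and its predecessors have risk at most $\alpha-\Delta$, the procedure certifies a candidate at least as good at level $\alpha$, with error probability $\delta$.
As $m/\delta$ grows it needs $(8\alpha(1-\alpha)+o(1))\log(m/\delta)/\Delta^2$ calibration points, plus a term of order $1/\Delta$ that is nearly linear in $\log\log N$.
The losses need only be bounded: neither they nor the risk have to be monotone or smooth.
We prove that the leading constant is optimal and that a term $(\log\log N)/\Delta$ is necessary.
In contrast, every LTT algorithm applied to marginal p-values needs order $(\log N)/\Delta^2$ points, even for a monotone risk on a line.
The main tool is a multiplicative weights search driven by the Hilbert transform of the observed loss curves.
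\end{abstract}

\section{Introduction}

A trained model usually reaches its users with some parameters still to be set, such as a score threshold, a decoding temperature, or a pruning level.
Aggressive settings are cheaper or more informative, but they may make too many errors.
One would like to use a calibration sample to move as far as possible in the aggressive direction while provably keeping the error rate below a target.

The Learn then Test (LTT) framework of Angelopoulos, Bates, Cand\`es, Jordan and Lei~\cite{ltt} does this with no assumption on how the error depends on the parameter.
Its main theorem says that valid p-values, combined by any algorithm that controls the family-wise error rate (FWER), give a set of parameters that are all safe.
The theorem is silent on how good those parameters are.
A Bonferroni correction over $N$ candidates multiplies the sample size by a factor of order $\log N$.
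Fixed sequence testing makes no correction, but one unlucky p-value halts it, and over $N$ steps this can cost the same factor.
The authors ask whether optimal testing procedures exist, what they are, and whether they are graphical tests~\cite[Section 5]{ltt}.

We answer these questions in the minimax sense for bounded losses.
Our procedure first \textbf{searches} the grid with part of the data, producing a ranked list of candidates.
It then \textbf{tests} the list on the remaining data.
To first order, the whole procedure costs no more than testing one given candidate from each chain of the user's preference order.

For example, take $N$ versions of a model, ordered from the most to the least expensive.
Suppose the first $a$ of them have risk at most $\alpha-\Delta$, where $a$ is unknown and the other risks are arbitrary.
With $O(\log(1/\delta)/\Delta^2)$ points we certify a version at least as cheap as the $a$th.
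This holds even when $N$ is nearly doubly exponential in $1/\Delta$, and whatever the dependence between the losses of different versions.

\subsection{Formalizing the goal}

We observe i.i.d.\ calibration points $(X_i,Y_i)$, $i=1,\dots,n$.
A finite set $\Lambda$ of size $N$ indexes predictors $\mathcal{T}_\lambda$.
The loss of $\mathcal{T}_\lambda$ on the $i$th point is $L_i(\lambda)\in[0,1]$, and its risk is $R(\lambda)=\E L_i(\lambda)$.
A \emph{procedure} is a possibly randomized map from the $n\times N$ table of losses to a set $\Lhat\subseteq\Lambda$.
Fix $\alpha\in(0,1)$ and $\delta\in(0,1/10]$.
The procedure is \emph{valid} if, for every distribution of the loss vector,
\begin{equation}\label{eq:valid}
\P\big(R(\lambda)\le\alpha\text{ for all }\lambda\in\Lhat\big)\ge1-\delta .
\end{equation}
Theorem 1 of~\cite{ltt} states that $\Lhat=\A(p_1,\dots,p_N)$ is valid if each $p_j$ is a valid p-value for the null $R(\lambda_j)>\alpha$ and $\A$ controls the FWER at level $\delta$ under arbitrary dependence.
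We call this an \emph{LTT procedure}.

The empty set is valid, so we also need a notion of power.
Let $\preceq$ be a partial order on $\Lambda$, where $\lambda\preceq\lambda'$ means that the user accepts $\lambda'$ in place of $\lambda$ provided it is safe.
We assume no relation between the order and the risk.

\begin{definition}[Completeness]
A parameter $\lambda$ is \emph{$\Delta$-accessible} if $R(\lambda')\le\alpha-\Delta$ for all $\lambda'\preceq\lambda$.
A set $\Lhat$ is \emph{$\Delta$-complete} if for every $\Delta$-accessible $\lambda$ it contains some $\hat\lambda\succeq\lambda$.
\end{definition}

For a total order, a $\Delta$-complete set reaches at least as far as a fixed sequence test that knows the true risks and works at level $\alpha-\Delta$.
If $R$ is nondecreasing in the order, every parameter with risk at most $\alpha-\Delta$ is accessible.
If no two parameters are comparable, completeness requires all such parameters to be certified.

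The \emph{width} $m$ is the largest size of a set of pairwise incomparable parameters.
Throughout, logarithms are natural and
\[
\sigma^2=\alpha(1-\alpha),\qquad \ell=\log(m/\delta),\qquad K=\log\log(N+15).
\]
Note that $\ell\ge1$ and $K\ge1$.

\subsection{Related work}

When each loss is monotone in a scalar parameter, risk can be controlled with no multiplicity correction, with high probability~\cite{rcps} or in expectation~\cite{crc}.
For non-monotone losses, control in expectation is available under algorithmic stability~\cite{nonmono}, or on a grid with a correction of order $\sqrt{\log N/n}$, which Lipschitz continuity can reduce~\cite{aldirawi}.
Resampling adapts the correction to the correlation between candidates~\cite{romanowolf,nguyen,guo}, and its accuracy is now well understood for arbitrary covariances~\cite{lopes,cckk}.
However, any method that certifies \emph{all} parameters with margin $\Delta$, as a simultaneous band of that width does, needs order $(\log N)/\Delta^2$ points in the worst case.
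This is the case $m=N$ of Theorem~\ref{thm:lower}.

The closest work uses the data to decide what to test.
Rubin, Dudoit and van der Laan~\cite{rubin} learn Bonferroni weights on a separate split.
Split fixed sequence testing~\cite[Appendix D]{ltt} and Pareto testing~\cite{pareto} learn a testing order; see~\cite{survey} for a survey.
Our procedure has this form, and its validity follows in the same way.
Geifman and El-Yaniv~\cite{geifman} calibrate selective classifiers by bisection, dividing $\delta$ among $\log_2N$ tests, which corresponds to a sample size of order $(\log\log N)/\Delta^2$.
We know of no earlier bound for general bounded losses in which the coefficient of $1/\Delta^2$ is free of $N$.
Our contributions are the search that achieves this and the lower bounds.

Several ingredients are borrowed.
Multiplicative weights is a standard tool in noisy binary search~\cite{bz,kk,gp}.
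There each observation concerns one candidate, and order $(\log N)/\Delta^2$ observations are necessary.
The Hilbert kernel appears in the lower bound of H{\o}yer, Neerbek and Shi for ordered search~\cite{hns}.
Proposition~\ref{prop:hilbert} is a version of Zygmund's theorem on conjugates of bounded functions, with the classical proof~\cite[Chapter VII]{zygmund}.
The tree construction in Theorem~\ref{thm:lower} is inspired by protocols that compare integers by hashing their prefixes~\cite{nisan}.

\section{Risk Control over Ordered Parameters}

We first outline the procedure and state its guarantee.
We then specify its parts and turn to optimality.

\subsection{Overview of the Search then Test procedure}

The inputs are a margin $\Delta\in(0,\alpha]$ and a slack $\xi\in(0,1)$. Set
\begin{equation}\label{eq:params}
\kappa=\xi/20,\qquad \eps=\kappa\Delta,\qquad h_k=2^k(5200+\kappa\ell),\qquad J_k=\big\lceil 2\log\big(3mk(k+1)/\delta\big)\big\rceil ,
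\end{equation}
and let $S\ge0$ be the least integer with $N\le e^{6h_S}$.

\begin{enumerate}
\item Partition $\Lambda$ into $m$ chains, which is possible by Dilworth's theorem~\cite{dilworth}.
Steps 2 and 3 are applied to every chain, and all chains share the same calibration points.

\item Maintain a partition of the chain into consecutive \emph{blocks}.
Each block carries a \emph{proposal}, which is a measure on the chain of total mass at most one.
Initially each candidate is a block and proposes itself.
For $k=S,\dots,1$, coarsen the partition by Algorithm~\ref{alg:merge} with $(h,J)=(h_k,J_k)$, using fresh points each time.
Let $\nu$ be the average of the final proposals.

\item Draw a ranked list from $\nu$ and test it on the unused points by a weighted Bonferroni test of total level $\xi\delta/m$ (Section~\ref{sec:test}).

\item Let $\Lhat_0$ be the output of any LTT procedure at level $(1-\xi)\delta$, which may use all $n$ points.
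Return the union $\Lhat$ of $\Lhat_0$ and the candidates certified in step 3.
\end{enumerate}
If step 2 would exhaust the data, return $\Lhat_0$.
One may always take $\Lhat_0=\emptyset$.
Our main result follows.

\begin{theorem}\label{thm:main}
For every $n$, the set $\Lhat$ contains $\Lhat_0$ and satisfies~\eqref{eq:valid}.
Moreover, there is a constant $C_\xi$, depending only on $\xi$, such that if
\begin{equation}\label{eq:n}
n\ \ge\ \frac{8(1+\xi)\sigma^2\ell+C_\xi}{\Delta^2}\ +\ C_\xi\,\frac{K(\ell+\log K)}{\Delta},
\end{equation}
then for every distribution of the losses, $\Lhat$ is $\Delta$-complete with probability at least $1-\delta$.
\end{theorem}

The proofs of this and all later results are in Appendix~\ref{app:proofs}.
For a one-dimensional grid and fixed $\delta$, the theorem replaces the margin $\sqrt{\log N/n}$ of LTT by
\[
\Delta=O\Big(\frac1{\sqrt n}+\frac{\log\log N\,\log\log\log N}{n}\Big).
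\]

In the next three subsections we fix one chain and number its elements $1,2,\dots$ in increasing order.
Let $a$ be the largest index such that $R(j)\le\alpha-\Delta$ for all $j\le a$.
If there is no such index, the chain has no accessible element, so in the analysis we assume $a\ge1$.
Define the \emph{value} of a candidate and of a proposal by
\begin{equation}\label{eq:value}
v(j)=\frac{(\alpha-\Delta+\eps-R(j))_+}{\eps}\,\mathbf 1\{j\ge a\},\qquad \nu(v)=\sum_j\nu(j)v(j).
\end{equation}
A candidate of positive value is far enough along the chain and has risk below $\alpha-\Delta+\eps$.
We have $v(a)\ge1$.
The algorithms use neither $a$ nor $v$.

\subsection{Reweighting the candidates}

Lay the blocks out on $[0,1)$, with lengths equal to their current weights.
We reward a block when the losses to its right exceed the losses to its left, at all scales from a small $r>0$ up to $1$.
The reward is the smoothed Hilbert transform
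\[
\Hil_rf(x)=\frac1\pi\int_\R\frac{y-x}{(y-x)^2+r^2}\,f(y)\,dy .
\]
At an upward jump of size $\eps$ it is of order $\eps\log(1/r)$.
Its exponential moments, on the other hand, stay bounded as $r\to0$.

\begin{prop}[Exponential integrability]\label{prop:hilbert}
Let $r>0$ and let $f:\R\to[-1,1]$ be measurable and zero outside $[0,2]$.
Then, for all $\eta\in[0,1]$,
\[
\int_0^1e^{\pm\Hil_rf}\le14,\qquad
\Big|\int_0^1\Hil_rf\Big|\le3\|f\|_\infty,\qquad
\log\int_0^1e^{\eta\Hil_rf}\le\eta\int_0^1\Hil_rf+28\eta^2 .
\]
\end{prop}

These bounds hold for every realized loss curve, which is why the dependence between candidates will not matter.
Given $h\ge5200$, put
\begin{equation}\label{eq:run}
r=e^{-h},\qquad\theta=\frac{\eps h}{13},\qquad\beta=\frac{\theta}{400},\qquad\eta=\min\{1,\beta\},\qquad n_h=\Big\lceil\frac{4h}{\eta\beta}\Big\rceil .
\end{equation}
Then $\beta\ge\eps$ and $n_h=O\big(1/(\eps^2h)+1/\eps\big)$.
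The first term \emph{decreases} with the number $h$ of scales, so it is summable over $h_1,h_2,\dots$.

\begin{algorithm}[H]
\caption{One reweighting run}\label{alg:run}
\textbf{Input:} $h$, and consecutive blocks $b=1,\dots,M$ with first elements $j_1<\dots<j_M$.
\begin{enumerate}
\item From $n_h$ fresh points, compute the empirical risk $\Rhat_b$ of each $j_b$.
Let $c_b$ be the point of $[\Rhat_b-2\beta,\Rhat_b+2\beta]$ nearest to $\alpha-\Delta$.
\item Set $w_1(b)=1/M$. For $t=1,\dots,n_h$:
\begin{enumerate}
\item Split $[0,1)$ into consecutive half-open intervals $I_t(1),\dots,I_t(M)$ of lengths $w_t(1),\dots,w_t(M)$.
\item Take a fresh point, with losses $L(\cdot)$. Let $f_t$ equal $L(j_b)-c_b$ on $I_t(b)$, $\eps$ on $[1,2]$, and $0$ elsewhere.
\item Let $s_t(b)$ be the average of $\Hil_rf_t$ over $I_t(b)$. Set $w_{t+1}(b)=w_t(b)e^{\eta s_t(b)}/Z_t$, where $Z_t$ makes the weights sum to one.
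\end{enumerate}
\end{enumerate}
\end{algorithm}

\subsection{Merging blocks}

The weight of the block containing $a$ cannot exceed one, so it cannot be rewarded forever.
Either it becomes heavy, or its reward is cancelled by low risks to its right.
In the first case we keep the block.
In the second case the low risks belong to candidates of positive value, and we can propose those instead.
This is how we handle non-monotone risks.

\begin{algorithm}[H]
\caption{One merging stage}\label{alg:merge}
\textbf{Input:} $h$, $J$, and consecutive blocks with their proposals.
\begin{enumerate}
\item Perform $J$ independent runs of Algorithm~\ref{alg:run}. Let $\bar w$ be the average of $w_t$ over all runs and all $t\le n_h$.
\item Group the blocks from left to right. Open a group with the next block, and keep adding blocks as long as the group's total $\bar w$-weight stays at most $r^2$. The groups are the new blocks.
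\item A group consisting of one block keeps its proposal.
\item For a larger group $G$, and for each run and each $t\le n_h$, define a measure $\nu_t$ as follows.
Let $z$ be the right endpoint of $\bigcup_{b\in G}I_t(b)$ and let $U$ have density $1/(hu)$ on $[r,1]$.
The measure $\nu_t$ gives each $j_b$ the mass $\P_U(z+U\in I_t(b))$.
The proposal of $G$ is the average of these $Jn_h$ measures.
\end{enumerate}
\end{algorithm}

\begin{prop}[Merging preserves value]\label{prop:merge}
Let $h\ge5200$.
Suppose that the input to Algorithm~\ref{alg:merge} has at most $e^{6h}$ blocks, and that the block containing $a$ has a proposal of value at least $1/500$.
Then the output has at most $e^{3h}$ blocks.
With probability at least $1-e^{-J/2}$, the new block containing $a$ again has a proposal of value at least $1/500$.
\end{prop}

The constant $1/500$ does not deteriorate from one stage to the next.
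A merged block receives a new proposal, whose value does not depend on the old ones.

\subsection{Testing the proposals}\label{sec:test}

List the support of $\nu$ in random order, by sampling without replacement with probabilities proportional to $\nu$.
Let $\Rhat(j)$ be the empirical risk on the $n'$ unused points, and put
\[
p_j=\exp\big\{-n'\,\kl\big(\Rhat(j)\wedge\alpha,\alpha\big)\big\},\qquad
\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
\]
This is Hoeffding's p-value~\cite{hoeffding}.
It is valid, and so is the smaller Hoeffding--Bentkus p-value of~\cite[Proposition 1]{ltt}, which may be used instead.
We certify the $i$th listed candidate if its p-value is at most $\xi\delta/(m\,i(i+1))$.

\begin{prop}[Valuable proposals are certified]\label{prop:test}
Suppose that $\nu(v)\ge e^{-6h_0}/500$ and
\[
n'\ge\frac{8A(\sigma^2+\Delta)}{(1-\kappa)^2\Delta^2},\qquad\text{where}\quad
A=\log\frac{m}{\xi\delta}+12h_0+2\log\log\frac{3m}{\delta}+15+\frac2\kappa .
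\]
Then some $j\ge a$ is certified with probability at least $1-2\delta/(3m)$.
\end{prop}

\subsection{Optimality}

Let $n^*$ be the least $n$ for which some valid procedure is $\Delta$-complete with probability at least $1-\delta$ under every distribution.
Define $\nmon\le n^*$ in the same way, but require completeness only when $R$ is nondecreasing in $\preceq$.

\begin{theorem}[Lower bounds for all procedures]\label{thm:lower}
For every finite partially ordered set $\Lambda$ and every $\xi\in(0,1)$,
\begin{align}
\nmon&\ge\frac{8(1-\xi)\sigma^2\ell-C_{\alpha,\xi}}{\Delta^2}&&\text{if }\Delta\le\xi\sigma^2/24,\label{eq:low1}\\
\nmon&\ge c_\alpha\Big(\frac{\ell}{\Delta^2}+\frac K\Delta\Big)&&\text{if }\Delta\le\sigma^2/24.\label{eq:low2}
\end{align}
The positive constants depend only on their subscripts.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:lower} show that, for fixed $\alpha$,
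\[
n^*\sim\frac{8\alpha(1-\alpha)\log(m/\delta)}{\Delta^2}\qquad\text{whenever}\quad m/\delta\to\infty\quad\text{and}\quad\Delta K\log(eK)\to0 .
\]
Thus the number of hypotheses one must pay for is the width of the order.
For still larger grids, the second terms in~\eqref{eq:n} and~\eqref{eq:low2} differ by the factor $\ell+\log K$.
For monotone risks, a preliminary thinning of the grid closes this gap.

\begin{prop}[Monotone risks]\label{prop:monotone}
There is a universal constant $C$ such that $\nmon\le C(\ell/\Delta^2+K/\Delta)$ for all $\Delta\in(0,\alpha]$.
Hence~\eqref{eq:low2} gives the exact order of $\nmon$ for every $N$.
\end{prop}

\subsection{An alternative approach: p-values alone}

One might hope to match Theorem~\ref{thm:main} by a better choice of $\A$ in the LTT theorem.
This is impossible.
Call $p_j$ \emph{marginal} if it is a function of $L_1(\lambda_j),\dots,L_n(\lambda_j)$ only.

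\begin{theorem}[Lower bound for LTT]\label{thm:ltt}
Let $\Delta\le\sigma^2/2$ and let $\preceq$ be any partial order.
Suppose that an LTT procedure with marginal p-values is $\Delta$-complete with probability at least $1-\delta$ whenever $R$ is nondecreasing. Then
\[
n\ge\frac{\sigma^2\log(N/105)}{24\Delta^2}.
\]
\end{theorem}

The theorem covers Bonferroni, Holm, fixed sequence testing with one or many starts, and every graphical test chosen in advance.
It does not cover methods that learn $\A$ from a data split.
In the regime $\Delta K\log(eK)\le1$, every procedure it covers is suboptimal by a factor at least of order $\log N/\log(m/\delta)$.

\section{Examples}

\paragraph{One-dimensional grids.}
In multi-label classification with false discovery rate control, lower score thresholds are preferred, so $m=1$.
The same is true of prompts, decoding budgets or compressed models sorted by cost, where the loss on one input may vary erratically along the grid.
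In each case the leading term in~\eqref{eq:n} is $8(1+\xi)\sigma^2\log(1/\delta)/\Delta^2$.
Up to the slack $\xi$, this is the first-order cost of testing a single predictor with both error probabilities equal to $\delta$.

\paragraph{Risks that are high at both ends.}
Suppose the safe parameters lie somewhere in the interior of a line, as in the V-shaped example of~\cite[Appendix A]{ltt}.
Cut the line into $m$ segments and compare parameters only within a segment.
If $R\le\alpha-\Delta$ on an interval that contains the first point of some segment, then the right endpoint of the interval is $\Delta$-accessible.
Theorem~\ref{thm:main} certifies a point at least that far to the right.
Its leading term depends on $m$ and not on the resolution of the grid.

\paragraph{Several tuning parameters.}
The grid $\{1,\dots,k\}^d$ with the coordinatewise order is a union of $k^{d-1}$ chains.
Hence $\ell\le(d-1)\log k+\log(1/\delta)$, and one coordinate is free to first order.
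If the risk is coordinatewise nondecreasing, the user may choose any nondecreasing utility after seeing $\Lhat$.
On the event of completeness, the best certified parameter is at least as useful as every parameter with risk at most $\alpha-\Delta$.

\section{Discussion}

Certifying one good parameter can be much cheaper than certifying all of them, and the saving requires no regularity of the losses.
Optimal procedures exist to first order.
They can be taken to be weighted Bonferroni tests with learned weights, and in general they cannot be graphical tests fixed in advance.

Our results are theoretical.
The constant $C_\xi$ is very large, and we do not claim that the procedure as stated helps at the sample sizes used in~\cite{ltt}.
Step 4 only ensures that it does no worse than LTT at level $(1-\xi)\delta$.
Our power guarantee also concerns a single risk that is the mean of a bounded loss, whereas the validity theorem of~\cite{ltt} applies to any risk with valid p-values.

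Two questions remain open.
We do not know whether the factor $\ell+\log K$ in the second term of~\eqref{eq:n} can be removed for non-monotone risks.
We also do not know the optimal sample size when several risks must be controlled at once.

\begin{thebibliography}{99}\small
\bibitem{ltt} A. N. Angelopoulos, S. Bates, E. J. Cand\`es, M. I. Jordan, and L. Lei, ``Learn then Test: Calibrating predictive algorithms to achieve risk control,'' arXiv:2110.01052, 2021.
\bibitem{rcps} S. Bates, A. Angelopoulos, L. Lei, J. Malik, and M. Jordan, ``Distribution-free, risk-controlling prediction sets,'' \emph{Journal of the ACM}, vol. 68, 2021.
\bibitem{crc} A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, and T. Schuster, ``Conformal risk control,'' \emph{ICLR}, 2024.
\bibitem{nonmono} A. N. Angelopoulos, ``Conformal risk control for non-monotonic losses,'' arXiv:2602.20151, 2026.
\bibitem{aldirawi} T. Aldirawi, Y. Li, and W. Guo, ``Conformal risk control under non-monotone losses: Theory and finite-sample guarantees,'' arXiv:2604.01502, 2026.
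\bibitem{romanowolf} J. P. Romano and M. Wolf, ``Exact and approximate stepdown methods for multiple hypothesis testing,'' \emph{Journal of the American Statistical Association}, vol. 100, 2005.
\bibitem{nguyen} D. T. Nguyen, R. Pathak, A. N. Angelopoulos, S. Bates, and M. I. Jordan, ``Data-adaptive tradeoffs among multiple risks in distribution-free prediction,'' arXiv:2403.19605, 2024.
\bibitem{guo} Y. Guo, D. Prinster, S. Saria, and A. Liu, ``High probability risk control for online policy learning,'' arXiv:2611.13163, 2026.
\bibitem{lopes} M. E. Lopes and R. Masini, ``High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance,'' arXiv:2611.17923, 2026.
\bibitem{cckk} V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike, ``Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions,'' arXiv:2611.21474, 2026.
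\bibitem{rubin} D. Rubin, S. Dudoit, and M. van der Laan, ``A method to increase the power of multiple testing procedures through sample splitting,'' \emph{Statistical Applications in Genetics and Molecular Biology}, vol. 5, 2006.
\bibitem{pareto} B. Laufer-Goldshtein, A. Fisch, R. Barzilay, and T. Jaakkola, ``Efficiently controlling multiple risks with Pareto testing,'' \emph{ICLR}, 2023.
\bibitem{survey} A. Farzaneh and O. Simeone, ``Statistically valid post-training hyperparameter selection: From tuning to guarantees,'' arXiv:2606.25601, 2026.
\bibitem{geifman} Y. Geifman and R. El-Yaniv, ``Selective classification for deep neural networks,'' \emph{NeurIPS}, 2017.
\bibitem{bz} M. V. Burnashev and K. Sh. Zigangirov, ``An interval estimation problem for controlled observations,'' \emph{Problems of Information Transmission}, vol. 10, 1974.
\bibitem{kk} R. M. Karp and R. Kleinberg, ``Noisy binary search and its applications,'' \emph{SODA}, 2007.
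\bibitem{gp} L. Gretta and E. Price, ``Sharp noisy binary search with monotonic probabilities,'' arXiv:2311.00840, 2023.
\bibitem{hns} P. H{\o}yer, J. Neerbek, and Y. Shi, ``Quantum complexities of ordered searching, sorting, and element distinctness,'' \emph{Algorithmica}, vol. 34, 2002.
\bibitem{zygmund} A. Zygmund, \emph{Trigonometric Series}, 2nd ed. Cambridge University Press, 1959.
\bibitem{nisan} N. Nisan, ``The communication complexity of threshold gates,'' in \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, vol. 1, 1993.
\bibitem{dilworth} R. P. Dilworth, ``A decomposition theorem for partially ordered sets,'' \emph{Annals of Mathematics}, vol. 51, 1950.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol. 58, 1963.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

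We use Hoeffding's inequality~\cite{hoeffding} in the following form.
If $\bar L$ is the mean of $n$ i.i.d.\ variables in $[0,1]$ with expectation $p$, and $q\ge p$, then $\P(\bar L\ge q)\le e^{-n\,\kl(q,p)}\le e^{-2n(q-p)^2}$.
The same bound holds for the lower tail.
The identity $\kl(q,p)=\int_q^p\frac{x-q}{x(1-x)}\,dx$ and the bound $|x(1-x)-\sigma^2|\le|x-\alpha|$ give, for $0<d\le\alpha$ and $p\in\{\alpha,\alpha-d\}$,
\begin{equation}\label{eq:kl}
\frac{d^2}{8(\sigma^2+d)}\le\kl(\alpha-d/2,\,p)\le\frac{d^2}{8(\sigma^2-d)},
\end{equation}
where the upper bound requires $d<\sigma^2$.
Constants may change from line to line.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Validity.}
Condition on the points used in step 2 and on the random lists.
The p-values in step 3 remain valid, and their levels sum to at most $\xi\delta$ over all chains.
So step 3 certifies a parameter with risk above $\alpha$ with probability at most $\xi\delta$.
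By~\cite[Theorem 1]{ltt}, $\Lhat_0$ contains such a parameter with probability at most $(1-\xi)\delta$.
This proves~\eqref{eq:valid}.

\emph{Completeness.}
Fix a chain with $a\ge1$.
Initially there are at most $e^{6h_S}$ blocks, and the block $\{a\}$ has a proposal of value $v(a)\ge1$.
Since $3h_k=6h_{k-1}$, we can apply Proposition~\ref{prop:merge} at each stage, conditionally on the earlier ones.
The total failure probability is at most $\sum_ke^{-J_k/2}\le\delta/(3m)$.
If no stage fails, at most $e^{6h_0}$ blocks remain and one of their proposals has value at least $1/500$.
Hence $\nu(v)\ge e^{-6h_0}/500$.

If enough points remain, Proposition~\ref{prop:test} now shows that some $j\ge a$ is certified, with overall failure probability at most $\delta/m$.
Every $\Delta$-accessible element of the chain has index at most $a$.
A union bound over the chains gives completeness.

\emph{Sample size.}
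By~\eqref{eq:run}, $n_h\le1+4h/\beta^2+4h/\beta\le C(1/(\eps^2h)+1/\eps)$.
Also $J_k\le C(\ell+\log k)$ and $h_k\ge2^k\kappa\ell$.
So the number of points used in step 2 is
\begin{equation}\label{eq:cost}
\sum_{k=1}^S2J_kn_{h_k}\le C_\xi\Big(\frac1{\Delta^2}+\frac{S(\ell+\log(S+1))}{\Delta}\Big).
\end{equation}
If $S\ge1$, then $\log N>6h_{S-1}\ge2^S$, so $S\le2K$.
For step 3, note that $A\le(1+14\kappa)\ell+C_\xi$, and that $(1+14\kappa)/(1-\kappa)^2\le1+20\kappa=1+\xi$ because $\kappa\le1/20$.
Thus Proposition~\ref{prop:test} needs at most $(8(1+\xi)\sigma^2\ell+C_\xi)/\Delta^2+C_\xi\ell/\Delta$ points.
Adding the two counts gives~\eqref{eq:n}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hilbert}]
Let $F(\zeta)=\frac1\pi\int f(y)(y-\zeta-ir)^{-1}dy$.
This function is bounded and analytic on $\{\operatorname{Im}\zeta>-r/2\}$.
On the real line, $\operatorname{Re}F=\Hil_rf$.
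Its imaginary part is a Poisson integral of $f$, so $|\operatorname{Im}F|\le1$.
Therefore $\operatorname{Re}e^{\pm F}$ is a bounded harmonic function, and it is at least $\cos(1)e^{\pm\operatorname{Re}F}>0$.

Apply the Poisson formula at $\zeta_0=\frac12+i$.
There $|F(\zeta_0)|\le2/\pi$, and the Poisson kernel is at least $4/(5\pi)$ on $[0,1]$. Hence
\[
\frac{4\cos(1)}{5\pi}\int_0^1e^{\pm\Hil_rf}
\le\int_\R\frac{\operatorname{Re}e^{\pm F(x)}}{\pi(1+(x-\frac12)^2)}\,dx
=\operatorname{Re}e^{\pm F(\zeta_0)}\le e^{2/\pi}.
\]
This gives the first bound, since $5\pi e^{2/\pi}/(4\cos1)<14$.
The second follows by applying the first and Jensen's inequality to $f/\|f\|_\infty$, since $\log14<3$.
For the third, integrate $e^{\eta u}\le1+\eta u+\eta^2e^{|u|}$ with $u=\Hil_rf(x)$, and use $\log(1+y)\le y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
Any two consecutive groups have total $\bar w$-weight above $r^2$.
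So there are at most $2r^{-2}+1\le e^{3h}$ groups.
Let $b^*$ be the input block containing $a$.
Then $j_b\le a$ for $b\le b^*$, and $j_b>a$ for $b>b^*$.
We prove the claim about the value in four steps.

\medskip\noindent\textbf{Step 1: centering.}
Consider one run.
Each $c_b$ lies between $\alpha-\Delta$ and $\Rhat_b$, hence in $[0,1]$, so $|f_t|\le1$.
Call the run \emph{accurate} if $|\Rhat_b-R(j_b)|\le\beta$ for all $b$.
Since $n_h\beta^2\ge4h$, this fails with probability at most $2e^{6h}e^{-8h}\le1/10$.

Write $\mu_b=R(j_b)-c_b$ and $c=\alpha-\Delta$.
We claim that in an accurate run
\begin{equation}\label{eq:signs}
|\mu_b|\le3\beta\ \text{ for all }b,\qquad
\mu_b\le0\ \text{ for }b\le b^*,\qquad
\mu_b\ge\eps(1-v(j_b))\ \text{ for }b>b^*.
\end{equation}
The first bound holds because $|c_b-\Rhat_b|\le2\beta$.
For the others, recall that $R(j_b)\le c$ when $b\le b^*$, and note that $\eps(1-v(j_b))=\min\{\eps,R(j_b)-c\}$ when $b>b^*$.
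There are three cases.
\begin{itemize}
\item If $c_b=c$, then $\mu_b=R(j_b)-c$.
\item If $c_b>c$, then $c_b=\Rhat_b-2\beta$, so $\mu_b\ge\beta\ge\eps$. In particular $R(j_b)>c$, so $b>b^*$.
\item If $c_b<c$, then $c_b=\Rhat_b+2\beta$, so $R(j_b)-c\le\mu_b\le-\beta$.
\end{itemize}
In each case~\eqref{eq:signs} holds.

\medskip\noindent\textbf{Step 2: the expected reward must fall short of $\theta$.}
Condition on the first step of an accurate run, and let $\mathcal F_{t-1}$ denote the history before round $t$.
The function $g_t=\E[f_t\mid\mathcal F_{t-1}]$ equals $\mu_b$ on $I_t(b)$, $\eps$ on $[1,2]$, and $0$ elsewhere.
Thus $\|g_t\|_\infty\le3\beta$.
Let $d_t$ be the average of $\Hil_rg_t$ over $I_t(b^*)$, so that $d_t=\E[s_t(b^*)\mid\mathcal F_{t-1}]$.

Jensen's inequality on each interval gives $Z_t\le\int_0^1e^{\eta\Hil_rf_t}$.
By Proposition~\ref{prop:hilbert},
\[
\E[\log Z_t\mid\mathcal F_{t-1}]\le\eta\int_0^1\Hil_rg_t+28\eta^2\le9\beta\eta+28\eta^2\le37\beta\eta .
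\]
Consequently,
\begin{equation}\label{eq:drift}
\E\big[\log w_{t+1}(b^*)-\log w_t(b^*)\mid\mathcal F_{t-1}\big]\ge\eta(d_t-37\beta).
\end{equation}

Call $(\theta-d_t)_+$ the \emph{shortfall} of round $t$.
Let $\tau$ be the largest $t\in\{0,\dots,n_h\}$ such that the first $t$ shortfalls sum to at most $\theta n_h/10$.
The event $\{\tau\ge t\}$ lies in $\mathcal F_{t-1}$, because $d_1,\dots,d_t$ are $\mathcal F_{t-1}$-measurable.
Multiply~\eqref{eq:drift} by its indicator, take expectations and sum over $t$.
Since $\log w_{\tau+1}(b^*)-\log w_1(b^*)\le\log M\le6h$, we get
\[
\E\sum_{t\le\tau}d_t\le\frac{6h}\eta+37\beta n_h\le38.5\,\beta n_h\le\frac{\theta n_h}{10}.
\]
By the definition of $\tau$, $\sum_{t\le\tau}d_t\ge\theta\tau-\theta n_h/10$.
Hence $\E\tau\le n_h/5$, and so $\P(\tau=n_h)\le1/5$.

Call a run \emph{useful} if it is accurate and its total shortfall exceeds $\theta n_h/10$.
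We have shown that a run is useful with probability at least $0.9\cdot0.8>0.7$.
The runs are independent.
By Hoeffding's inequality, at least $J/5$ of them are useful with probability at least $1-e^{-J/2}$.
The remaining steps are deterministic and take place on this event.

\medskip\noindent\textbf{Step 3: a shortfall reveals value.}
Let $G$ be the group containing $b^*$.
If $G=\{b^*\}$, its proposal is unchanged and we are done.
Otherwise $\bar w(G)\le r^2$.

Consider a round of an accurate run in which $w_t(G)\le r$.
Let $z$ and $\nu_t$ be as in Algorithm~\ref{alg:merge}.
Fix $x\in I_t(b^*)$, so that $0<z-x\le r$.
Write $Q(s)=s/(s^2+r^2)$, and split $\pi\Hil_rg_t(x)=\int Q(y-x)g_t(y)\,dy$ into four ranges.
\begin{itemize}
\item For $y<x$, both factors are nonpositive by~\eqref{eq:signs}. The contribution is nonnegative.
\item The range $x\le y<z+r$ has length at most $2r$, and there $0\le Q\le1/(2r)$. The contribution is at least $-3\beta$.
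\item For $y=z+u$ with $r\le u\le1$, we have $r\le u\le y-x\le2u$, so $1/(4u)\le Q(y-x)\le1/u$.
Put $\tilde v(y)=v(j_b)$ if $y\in I_t(b)$, and $\tilde v(y)=0$ if $y\ge1$.
Then $g_t(y)\ge\eps(1-\tilde v(y))$ by~\eqref{eq:signs}.
The contribution is at least
\[
\eps\int_r^1\frac{du}{4u}-\eps\int_r^1\frac{\tilde v(z+u)}{u}\,du=\frac{\eps h}4-\eps h\,\nu_t(v).
\]
\item For $y>z+1$, both factors are nonnegative.
\end{itemize}
Now $(\eps h/4-3\beta)/\pi\ge\theta$ and $\eps h/\pi\le5\theta$.
Averaging over $x$ gives $d_t\ge\theta-5\theta\nu_t(v)$. That is,
\begin{equation}\label{eq:short}
(\theta-d_t)_+\le5\theta\,\nu_t(v)\qquad\text{whenever }w_t(G)\le r .
\end{equation}

In every round of an accurate run, the range $y<x$ still contributes a nonnegative amount, so
\[
d_t\ge-\frac{3\beta}\pi\int_0^2Q(s)\,ds\ge-\frac{3\beta}{2\pi}(2h+\log5)\ge-\beta h .
\]
Hence every shortfall in such a run is at most $\theta+\beta h\le\theta h$.

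\medskip\noindent\textbf{Step 4: summing over rounds.}
The useful runs have total shortfall at least $\theta Jn_h/50$.
Since $\bar w(G)\le r^2$, at most $rJn_h$ of all the rounds have $w_t(G)>r$.
Within the useful runs, these rounds account for a shortfall of at most $\theta he^{-h}Jn_h\le\theta Jn_h/100$.
The other rounds of the useful runs therefore have total shortfall at least $\theta Jn_h/100$.
By~\eqref{eq:short}, their values $\nu_t(v)$ sum to at least $Jn_h/500$.
All values are nonnegative, so the proposal of $G$ has value at least $1/500$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Write $\gamma=e^{-6h_0}/500$ and $\delta'=\delta/(3m)$.
Since $\int_0^\infty\nu\{v>s\}\,ds=\nu(v)\ge\gamma$, there is an $s\ge0$ with $\nu\{v>s\}\ge\gamma e^{-s}$.
Let $i$ be the position of the first listed candidate $j$ with $v(j)>s$.
Until such a candidate appears, each draw produces one with probability at least $\gamma e^{-s}$.
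So with probability at least $1-\delta'$ we have $i\le2e^s\log(1/\delta')/\gamma$.
In that case, since $i(i+1)\le2i^2$ and $\log(8\cdot500^2)<15$,
\begin{equation}\label{eq:level}
\log\frac{m\,i(i+1)}{\xi\delta}\le A+2s .
\end{equation}

By~\eqref{eq:value}, $j\ge a$.
Its margin $d=\alpha-R(j)$ satisfies $d\ge d_0+s\eps\ge d_0(1+\kappa s)$, where $d_0=(1-\kappa)\Delta$.
Let $\psi(d)=d^2/(8(\sigma^2+d))$.
The ratio $\psi(d)/d$ is increasing, $n'\psi(d_0)\ge A$, and $A\kappa\ge2$.
Hence
\[
n'\psi(d)\ge A(1+\kappa s)\ge A+2s .
\]
The test points are independent of the list.
By Hoeffding's inequality and~\eqref{eq:kl}, $\Rhat(j)\le\alpha-d/2$ except with probability $e^{-n'\psi(d)}\le e^{-A}\le\delta'$.
On that event,~\eqref{eq:kl} gives $p_j\le e^{-n'\psi(d)}\le e^{-A-2s}$.
By~\eqref{eq:level}, $j$ is certified.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a procedure that meets the definition of $\nmon$ with $n$ points.
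Under each distribution with nondecreasing risk, its output is both safe and $\Delta$-complete with probability at least $1-2\delta\ge0.8$.
We call this event \emph{success}.

\medskip\noindent\textbf{Step 1: the width.}
Take $m$ pairwise incomparable parameters.
Give them independent Bernoulli losses, with each mean chosen independently and uniformly from $\{\alpha-\Delta,\alpha+\iota\}$, where $\iota>0$ is small.
Give loss $0$ to every parameter strictly below one of them, and loss $1$ to all others.
The risk is nondecreasing.
On success, the members of the antichain in $\Lhat$ are exactly those with mean $\alpha-\Delta$.

Let $e_0$ be the Bayes error of one of these $m$ independent binary problems.
Then $(1-e_0)^m\ge1-2\delta$, so $e_0\le2.5\,\delta/m$.
Let $\iota\to0$, and write $P_0=\Bern(\alpha)^n$, $P_1=\Bern(\alpha-\Delta)^n$, $\bar P=\Bern(\alpha-\Delta/2)^n$ and $V_i=\log(\bar P/P_i)$.
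By Jensen's inequality,
\[
\frac{5\delta}m\ge\sum\min(P_0,P_1)=\E_{\bar P}\,e^{-\max(V_0,V_1)}\ge\exp\{-\E_{\bar P}\max(V_0,V_1)\}.
\]
The mean of each $V_i$ under $\bar P$ is bounded by~\eqref{eq:kl}.
Its standard deviation is at most $\Delta\sqrt n/(2\sigma^2)$, because the log-odds differ by at most $\Delta/\sigma^2$.
The expected maximum is at most the larger mean plus the two standard deviations.
With $y=n\Delta^2$, this gives
\begin{equation}\label{eq:y}
\frac{y}{8(\sigma^2-\Delta)}+\frac{\sqrt y}{\sigma^2}\ge\ell-\log5\ge0.3\,\ell .
\end{equation}
Hence $y\ge c_\alpha\ell$.
If $\Delta\le\xi\sigma^2/24$, the left side of~\eqref{eq:y} is at most $(1+\xi)y/(8\sigma^2)+4/(\xi\sigma^2)$.
This proves~\eqref{eq:low1}.

\medskip\noindent\textbf{Step 2: a tree of candidates.}
Put
\[
\rho=12\Delta/\sigma^2\le1/2,\qquad D=\lceil3\cdot4^{\rho n}\rceil,\qquad q=3^{nD+2},
\]
and suppose that $N\ge q^D$.
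Extend $\preceq$ to a total order.
Identify the first $q^D$ parameters with the words in $\{1,\dots,q\}^D$, in lexicographic order, and give the other parameters loss $1$.

Fix a word $a$. One calibration point is generated as follows.
Every word $u$ of length at most $D$ receives a mark $M_u$.
The mark is $1$ if $u$ is a prefix of $a$, including the empty word and $a$ itself.
The other marks are independent and uniform on $\{-1,0,1\}$.
Independently, draw $O_1,\dots,O_D$ i.i.d.\ from $\Bern(\rho)$.
For a candidate $x$, let $l$ be the first level with $M_{x_1\cdots x_l}=0$, and set
\[
\chi_x=M_{x_1\cdots x_{l-1}}\,O_l\,\sign(x_l-a_l).
\]
Set $\chi_x=0$ if there is no such level.
The loss of $x$ is $\alpha-\Delta+\sigma^2\chi_x/2$, which lies in $[0,1]$.

Clearly $\chi_a=0$.
For $x\ne a$, let $l_0$ be the first level at which $x$ and $a$ differ, so that $l\ge l_0$.
The event $l=l_0$ has probability $1/3$, and on it $M_{x_1\cdots x_{l-1}}=1$.
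Given any larger value of $l$, that mark is a symmetric sign independent of $O_l$.
Therefore $\E\chi_x=(\rho/3)\,\sign(x_{l_0}-a_{l_0})$.
The risk of a word is thus $\alpha-3\Delta$ before $a$, $\alpha-\Delta$ at $a$, and $\alpha+\Delta$ after $a$.
It is nondecreasing, and on success the last element of $\Lhat$ is $a$.

\medskip\noindent\textbf{Step 3: the word cannot be recovered.}
Draw $a$ uniformly.
Since $(1-\rho)^n\ge4^{-\rho n}$, with probability at least $1-e^{-3}$ some level $l$ has $O_l=0$ in all $n$ points.
Condition on all the variables $O$, take the first such level, and condition also on all letters of $a$ except $a_l$.
Then $a_l$ is still uniform, and the loss table is a function of the marks that does not involve $a_l$.

For each of the $q$ values of $a_l$, the probability of any array of marks is at most $3^{nD}$ times its probability when all marks of nonempty words are uniform.
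So any estimator recovers $a_l$ with probability at most $3^{nD}/q=1/9$.
The probability of success is then at most $e^{-3}+1/9<0.8$, a contradiction.

We conclude that $N<q^D$.
Hence $\log N\le60\,n\,16^{\rho n}$, and $K\le C(1+\log n+\rho n)$.
By Step 1, $1+\log n\le2\sqrt n\le C_\alpha n\Delta$.
Thus $K\le C_\alpha n\Delta$.
Together with $n\Delta^2\ge c_\alpha\ell$, this proves~\eqref{eq:low2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
We thin each chain, and then apply Search then Test to the thinned chains with fresh points.
Validity holds conditionally on the thinning, for every distribution.

To thin a chain, run step 2 of Algorithm~\ref{alg:run} on singleton blocks for
\[
T=1+\lceil52(K+\ell+1)/\Delta\rceil
\]
rounds.
Use $c_b=\alpha-\Delta$, $\eta=1$, the value $\Delta/2$ on $[1,2]$, and $r=\min_bw_t(b)$ in round $t$.
Let $\bar w$ be the average of $w_1,\dots,w_T$, and lay the candidates out on $[0,1)$ with lengths $\bar w$.
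Keep those whose interval contains an integer multiple of $e^{-312/\Delta}/T$.
At most $N'=1+Te^{312/\Delta}$ candidates are kept.

Suppose that $R$ is nondecreasing and $a\ge1$.
The set $W=\{j\ge a:R(j)\le\alpha-\Delta/2\}$ consists of consecutive candidates and contains $a$.
In round $t$ it occupies an interval $[z-w,z)$, where $w=w_t(W)\ge r$.
Put $D_t=\log(1/w)$.
We bound the average of $\Hil_rg_t$ over this interval, with $g_t$ and $Q$ as in the proof of Proposition~\ref{prop:merge}.
\begin{itemize}
\item To the left of the interval $g_t\le0$, so the contribution is nonnegative.
\item The restriction of $g_t$ to the interval contributes at least $-3$. This follows from Proposition~\ref{prop:hilbert} after mapping the interval affinely onto $[0,1)$, which replaces $r$ by $r/w$.
\item On $[z,2]$ we have $g_t\ge\Delta/2$. For $x$ in the interval and $w\le u\le1$, we have $Q(z+u-x)\ge1/(4u)$. The contribution is at least $\Delta D_t/(8\pi)$.
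\end{itemize}
By Jensen's inequality and $Z_t\le14$, the difference $D_t-D_{t+1}$ is at least the average of $\Hil_rf_t$ over the interval, minus $\log14$.
Therefore
\[
\E[D_{t+1}\mid\mathcal F_{t-1}]\le(1-\Delta/26)D_t+6 .
\]
The right side is at most $(1-\Delta/52)D_t$ when $D_t>312/\Delta$.
Let $E_t$ be the event that $D_1,\dots,D_t$ all exceed $312/\Delta$.
Since $D_t\ge0$, induction gives
\[
\P(E_T)\le\E[D_T\mathbf 1_{E_T}]\le e^{-(T-1)\Delta/52}\log N\le\frac{\delta}{2m}.
\]
Outside $E_T$ we have $\bar w(W)\ge e^{-312/\Delta}/T$, so an element of $W$ is kept.
It is at least $a$, and it is $(\Delta/2)$-accessible by monotonicity.

Now run steps 2 and 3 of Search then Test on the $m$ thinned chains, with $\xi=1/2$, margin $\Delta/2$ and error level $\delta/2$.
In the proof of Theorem~\ref{thm:main}, $N$ serves only as a bound on the length of a chain, so we may replace it by $N'$.
The output is $\Delta$-complete for $\Lambda$ with probability at least $1-\delta$.

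It remains to count the points.
We have $\log N'\le C(1/\Delta+\ell+\log K)$ and $h_0\ge\ell/40$.
Hence $S\le C\log x$, where $x=2+1/\Delta+(\log K)/\ell$.
It follows that $S(\ell+\log(S+1))\le C\ell\log^2x\le C\ell x$.
By~\eqref{eq:cost}, the search uses at most $C(\ell/\Delta^2+(\log K)/\Delta)$ points.
The test uses at most $C\ell/\Delta^2$ points, and the thinning uses $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ltt}]
Number the parameters along a total order extending $\preceq$.
Write $p_j=\phi_j(\mathbf L_j)$, where $\mathbf L_j$ is the $j$th column of losses.
A loss identically equal to $1$ satisfies the null, so validity forces $\phi_j(1,\dots,1)=1$.

Let $Q_1=\Bern(\alpha-\Delta)^n$ and $Q_0=\Bern(\alpha+\Delta)^n$.
Both Bernoulli variances are at least $\sigma^2/2$, so
\[
\max\Big\{\sum Q_1^2/Q_0,\ \sum Q_0^2/Q_1\Big\}\le\rho:=\exp(8n\Delta^2/\sigma^2).
\]
Let $P_k$ be the law under which the first $k$ columns are independent draws from $Q_1$ and all other losses equal $1$.
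Its risk is nondecreasing.
Validity and completeness give $P_k(k\in\A(p))\ge0.8$ for every $k$.

Put $M=\lceil4\rho\rceil$ and $B=\lceil4M\rho\rceil$, so that $MB\le105\rho^3$.
It suffices to show that $N<MB$.
Suppose otherwise, and divide the first $MB$ indices into $M$ consecutive groups of size $B$.
Given a set $\mathcal N$ with one index in each group, generate a vector $p$ as follows.
\begin{enumerate}
\item Toss a fair coin. On tails, set every $p_j=1$ and stop.
\item Choose $k$ uniformly from $\mathcal N$. Draw independent columns $\mathbf L_1,\dots,\mathbf L_k$, using $Q_0$ for the indices in $\mathcal N\setminus\{k\}$ and $Q_1$ for the others.
\item Set $p_j=\phi_j(\mathbf L_j)$ for $j\le k$, and $p_j=1$ for $j>k$.
\item If $Q_1(\mathbf L_k)>MQ_0(\mathbf L_k)$, reset $p_k$ to $1$.
\end{enumerate}
For $j\in\mathcal N$ and $u<1$, separating the cases $k>j$ and $k=j$ gives
\[
\P(p_j\le u)\le\frac12\,Q_0(\phi_j\le u)+\frac1{2M}\cdot M\,Q_0(\phi_j\le u)\le u .
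\]
So $p$ is a vector of valid p-values with null set $\mathcal N$.
Since $\A$ controls the FWER under arbitrary dependence,
\begin{equation}\label{eq:fwer}
\P(k\in\A(p)\mid\text{heads})\le2\delta\le0.2 .
\end{equation}

Now choose the elements of $\mathcal N$ independently and uniformly within their groups.
Inequality~\eqref{eq:fwer} survives this averaging.
Condition on heads and on $k$.
The likelihood ratio of $(\mathbf L_1,\dots,\mathbf L_k)$ with respect to $P_k$ is a product over the groups $G$ that precede the group of $k$.
Its factors are $B^{-1}\sum_{j\in G}(Q_0/Q_1)(\mathbf L_j)$, and under $P_k$ they are independent with mean one.
The second moment of the likelihood ratio is therefore at most $(1+\rho/B)^M\le e^{1/4}$.
So the total variation distance to $P_k$ is at most $\frac12\sqrt{e^{1/4}-1}<0.27$.

By Markov's inequality, the reset in step 4 has probability at most $\rho/M\le0.25$.
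Hence
\[
\P(k\in\A(p)\mid\text{heads})\ge0.8-0.27-0.25>0.2,
\]
which contradicts~\eqref{eq:fwer}.
\end{proof}

\end{document}
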